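\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage{enumerate}

\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\SC}{{\mathtt S}}
\newcommand{\UC}{{\mathtt U}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Leb}{\operatorname{Leb}}

\begin{document}

\title{The Sharp Lookahead Horizon for Exact Runtime Assurance of Fading-Memory Plants with Finitely Many Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Sharp Lookahead Horizon for Exact Runtime Assurance}
\institute{}
\maketitle

\begin{abstract}
A runtime assurance system (RTA) switches between controllers so that a plant stays safe forever while earning as much reward as possible. For a finite plant, a lookahead or a failure penalty computed from the number of states achieves this exactly. We determine what replaces that number when the state space is arbitrary. We assume that there are $k<\infty$ controller--disturbance pairs, and that safety is a threshold on an output which forgets the initial state at an exponential rate $\lambda<1$. For every threshold outside a compact set of Hausdorff dimension zero, we prove that a finite lookahead decides unbounded-time safety at every state, that finitely many simulations certify a sufficient lookahead, and that a finite penalty yields exactly the optimal safe policies. With $D=\log k/\log(1/\lambda)$, the worst-case lookahead needed to cover all thresholds but a set of measure $\delta$ is $\delta^{-D+o(1)}$ if $D\le1$, and $\delta^{-e^{D-1}+o(1)}$ if $D\ge1$. The lower bound holds for a deterministic linear plant with Lipschitz outputs.
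\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{runtime assurance system (RTA)} decides at each step whether an untrusted controller ($\UC$) or a safety controller ($\SC$) drives a plant. It must keep the plant out of an unsafe set for all time, and among the ways of doing so it should choose the most rewarding one.

Miller et al.~\cite{miller} formulated this optimal RTA problem and solved it for plants with $n<\infty$ states. They charge a penalty of order $\gamma^{-n}$ in unsafe states, where $\gamma$ is the discount factor, and show that unconstrained optimization then returns an optimal safe policy. Physical plants have infinitely many states, so their experiments use the length of a training episode in place of $n$. This substitution raises a question. Is there a finite horizon after which a continuous plant that has survived so far must have been able to survive forever, and how long is it?

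In general there is none. Failure may be inevitable and yet arbitrarily remote, and then neither a fixed lookahead nor a discounted penalty detects it. The usual remedy is a finite abstraction with an enlarged unsafe set. This preserves safety but forbids some safe uses of $\UC$, which is the conservatism that optimal RTA was meant to remove.

We answer the question for plants with \emph{exponentially fading memory}. The unsafe set is $\{h>c\}$ for an output $h$ and a threshold $c$, and the influence of the initial state on $h$ after $t$ steps is at most $\lambda^t$. At each step the RTA chooses a controller and an adversary chooses a disturbance, with $k<\infty$ combinations in all. We assume no linearity, convexity or bound on the dimension. Let $N(c)$ be the least horizon such that every state that can be kept safe for $N(c)$ steps can be kept safe forever. Put
\begin{equation}
\label{eq:alpha}
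D=\frac{\log k}{\log(1/\lambda)},\qquad
\alpha=\min_{0<y\le D}\frac{e^{y-D}}{y}=
\begin{cases}1/D & \text{if } D\le 1,\\ e^{1-D} & \text{if } D\ge 1.\end{cases}
\end{equation}
Our main result is that, for fixed $k$ and $\lambda$ and as $T\to\infty$,
\begin{equation}
\label{eq:main}
\sup_{\text{plants}}\ \Leb\{c : N(c)>T\}=T^{-\alpha+o(1)},
\end{equation}
where $\Leb$ is Lebesgue measure.

To interpret the exponent, note that an abstraction of accuracy $\delta$ which stores the most recent inputs has about $\delta^{-D}$ states. One might guess that this number can play the role of $n$ for all thresholds but a set of measure $\delta$. The guess is right when $D\le1$ and wrong when $D>1$, where the exponent is $e^{D-1}$. The reason is that a run which postpones an inevitable failure must stay close to the boundary of the winning region, so its recent inputs reveal the digits of $c$. Because the plant forgets, the $s$-th digit must be written again every $s$ steps, at a cost of $1/s$ per step. The inputs can carry only $D$ digits per step. The divergence of the harmonic series makes $N(c)$ finite, and its logarithmic growth produces the exponential in~\eqref{eq:alpha}.

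For this class of plants, our contributions are the following.
\begin{itemize}
\item The safety game is finitely determined for all thresholds outside a compact set of Hausdorff dimension zero. A procedure that knows $\lambda$ and has a simulator computes a valid horizon, and the upper bound in~\eqref{eq:main} holds (Theorem~\ref{thm:upper}).
\item The reward shaping theorem of~\cite{miller} holds with $N(c)$ in the role of the number of states, including for random disturbances whose probabilities are bounded below. Safety for all time survives both finite training episodes and uniformly bounded errors in the learned values (Theorem~\ref{thm:shaping}).
\item The exponent $\alpha$ is optimal for every $k$ and $\lambda$, already for a deterministic linear plant (Theorem~\ref{thm:lower}). Consequently, the worst-case measure of the thresholds at which a penalty $P$ fails for some reward is $(\log P)^{-\alpha+o(1)}$ (Corollary~\ref{cor:law}).
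\end{itemize}

\subsection{Related Work}
\label{sec:related}

RTA descends from the Simplex architecture~\cite{sha}. Its least restrictive form is the maximal shield~\cite{alshiekh}, which permits every action after which safety can still be enforced. Table~\ref{tab:related} compares results that make this shield accessible through a finite horizon.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|c|c|l|}
\hline
Work & Plant & Control & Disturbance & Finite horizon\\ \hline
\cite{miller,alshiekh} & Finite & $\checkmark$ & $\checkmark$ & Number of states\\ \hline
\cite{gilbert,kolmanovsky,athanasopoulos} & Stable (switched) linear & -- & $\checkmark$ & Under interiority conditions\\ \hline
\cite{massiani} & General & $\checkmark$ & -- & Assumed\\ \hline
This paper & Fading memory & Finite & Finite & Generic, with sharp tail\\ \hline
\end{tabular}
\vspace{2mm}
\caption{\small Settings in which a finite horizon determines unbounded-time safety.}
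\label{tab:related}
\end{table}

\paragraph{Finite Determination.}
The iteration that defines the maximal controlled invariant set is classical~\cite{bertsekas}. When no control choice remains, it terminates for stable linear and switched linear systems under conditions that place their limit behavior strictly inside the constraints~\cite{gilbert,kolmanovsky,athanasopoulos}. This does not cover an RTA, where some switching sequences stay safe and others do not. For controlled switching, Li and Liu~\cite{liliu} note that termination is available only in special cases, and develop approximations. Approximate finite models of incrementally stable switched systems go back to~\cite{girard}. We use the model of Le Corronc et al.~\cite{lecorronc}, whose states are input words, to reach a conclusion that has no approximation in it.

\paragraph{Exact Penalties.}
The closest result on continuous plants is due to Massiani et al.~\cite{massiani}. They prove that a finite penalty is exact for a deterministic system if the time to failure is uniformly bounded outside the viability kernel (their Assumption~1). Our passage from a horizon to a penalty follows their argument and that of~\cite{miller}. Our contribution is to prove that assumption for generic thresholds, in the presence of an adversary, and to determine the size of the bound.

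\paragraph{Contractions and Broadcasting.}
Typical piecewise contractions are known to be asymptotically periodic on the interval~\cite{npr} and, under additional hypotheses, in higher dimension~\cite{gaivao}. Those results concern a fixed switching rule. Our entropy estimate is a version of the converse bounds for priority encoding~\cite{pet} and harmonic broadcasting~\cite{engebretsen}, and resembles the entropy decrement argument of~\cite{tao}. Our lower bound borrows the repetition schedule of harmonic broadcasting~\cite{juhn}. We know of no earlier link between these ideas and the termination of safety games.

\section{The Horizon Problem}
\label{sec:problem}

\paragraph{Plants.}
A \emph{plant} is a tuple $\M=\langle Q,A,W,\Delta,h\rangle$. Here $Q$ is any nonempty set of states, $A$ is a finite set of actions (typically $\{\SC,\UC\}$), $W$ is a finite set of disturbances, $\Delta:Q\times A\times W\to Q$ is the transition function, and $h:Q\to\reals$ is the output. The plant is \emph{deterministic} if $|W|=1$. Elements of $\Sigma=A\times W$ are \emph{letters}, and $k=|\Sigma|\ge2$. We write $q\cdot u$ for the state reached from $q$ under a word $u\in\Sigma^*$. The unsafe set at \emph{threshold} $c$ is $\B_c=\{q:h(q)>c\}$.

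\paragraph{Fading Memory.}
For $\lambda\in(0,1)$, we call $\M$ a \emph{$(k,\lambda)$-plant} if
\begin{equation}
\label{eq:fading}
|h(q\cdot u)-h(q'\cdot u)|\le\lambda^{|u|}\qquad\text{for all }q,q'\in Q,\ u\in\Sigma^*.
\end{equation}
The empty word is included, so $h$ ranges over an interval of length at most one. This is only a choice of units. Condition~\eqref{eq:fading} holds after rescaling $h$ whenever $Q$ is a bounded metric space, $h$ is Lipschitz, and words of length $t$ act with Lipschitz constant $O(\lambda^t)$. An example is a switched affine system with joint spectral radius below $\lambda$, restricted to a bounded invariant set. Logarithms are natural, $\kappa=\log(1/\lambda)$, and $D$ and $\alpha$ are as in~\eqref{eq:alpha}.

\paragraph{Shields and Horizons.}
Define
\begin{equation}
\label{eq:value}
\phi_0=h,\qquad \phi_{t+1}(q)=\max\Big\{h(q),\ \min_{a\in A}\max_{w\in W}\phi_t(q\cdot(a,w))\Big\}.
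\end{equation}
These functions increase to a limit $\phi=\phi_\infty$, which is a fixed point of the recursion because $\Sigma$ is finite. The set $K_t=\{\phi_t\le c\}$ consists of the states from which $\B_c$ can be avoided at times $0,\dots,t$ whatever the disturbances. The set $K=\{\phi\le c\}=\bigcap_tK_t$ is the maximal controlled invariant subset of the safe states. A pair $(q,a)$ is \emph{admissible} if $q\in K$ and $q\cdot(a,w)\in K$ for all $w$. Every state of $K$ has an admissible action, and the admissible pairs form the maximal shield. The \emph{horizon} is
\[
N(c)=\min\{t:K_t=K\}\in\{0,1,\dots,\infty\}.
\]
The set $\{c:N(c)>T\}$ is the union of the intervals $[\phi_T(q),\phi(q))$ over $q\in Q$, so it is measurable.

\paragraph{Safe Policies.}
When rewards are discussed, we suppose that at $(q,a)$ each $w\in W$ is drawn with probability at least $b>0$. For deterministic plants this holds with any $b\le1$. A switching policy may be randomized and history dependent. Only countably many states are reachable from an initial state, so we are dealing with a countable Markov decision process. A policy is \emph{safe} if it visits $\B_c$ with probability zero. Induction on $t$ in~\eqref{eq:value} gives
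\begin{equation}
\label{eq:hit}
q\notin K_t\ \Longrightarrow\ \Pr\nolimits_q[\B_c\text{ is visited by time }t]\ge b^t\ \text{ under every policy}.
\end{equation}
Thus a safe policy exists exactly from the states of $K$, and a policy is safe exactly when it almost surely uses only admissible pairs.

\paragraph{Rewards and Penalties.}
Fix a discount factor $\gamma\in(0,1)$. Given a reward $r:Q\times A\to[0,1]$ and a penalty $P>0$, let $r_P$ equal $-P$ in the states of $\B_c$ and $r$ elsewhere, as in~\cite{miller}. Policies are compared by expected discounted reward. We call $P$ \emph{exact at $c$} if the following holds for every $r$ and every initial state: a safe policy exists if and only if the optimal value for $r_P$ is nonnegative, and in that case the optimal policies for $r_P$ are precisely the optimal safe policies for $r$.

\paragraph{The Horizon Problem.}
Given $k$ and $\lambda$, determine for how many thresholds a horizon $T$ or a penalty $P$ can fail to be exact.

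\section{Synthesizing Exact Shields}

We first reduce the horizon to path lengths in a sequence of finite graphs (Section~\ref{sec:critical}). We then show that few thresholds admit long paths (Section~\ref{sec:entropy}), and derive the consequences for reward shaping (Section~\ref{sec:shaping}).

\subsection{Abstractions and Critical Words}
\label{sec:critical}

Two examples show that fading memory does not make a plant finite in disguise.

\begin{example}
\label{ex:exception}
Let $Q=[0,1]^2$, let every letter send $(x,y)$ to $(x/2,y/4)$, and let $h=(x-y)/2$. Condition~\eqref{eq:fading} holds with $\lambda=1/2$. At $c=0$, the state $(2^{-t},1)$ is safe through time $t$ and fails at time $t+1$. Hence $N(0)=\infty$, and some thresholds must be excluded.
\end{example}

\begin{example}
\label{ex:rabin}
This example adapts an automaton of Rabin~\cite{rabin}. Let $Q=[0,1]^2$, $W=\{0,1\}$ and $h(x,y)=y/2$. The next value of $x$ is $(x+w)/2$. The next value of $y$ is the current $x$ under $\UC$, and $0$ under $\SC$. Again $\lambda=1/2$. For $c\in(0,1/2)$, the safe policy that maximizes the discounted use of $\UC$ chooses it exactly when $x\le2c$. From $(0,0)$, the coordinate $x$ reaches every dyadic rational in $[0,1)$, so distinct thresholds give distinct optimal policies. For all but countably many $c$, therefore, no finite automaton reading the disturbances implements the optimal safe policy.
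\end{example}

Fix a $(k,\lambda)$-plant and a reference state $q_*$. For $n\ge1$, consider the finite plant with state set $\Sigma^n$ and output $u\mapsto h(q_*\cdot u)$, in which a letter acts by being appended to $u$ while the first letter of $u$ is dropped. Its transition graph is the de Bruijn graph. Let $\psi^n_t$ and $\psi^n=\psi^n_\infty$ be its values under~\eqref{eq:value}.

\begin{lemma}
\label{lem:approx}
For all $q\in Q$, $u\in\Sigma^n$ and $t\le\infty$, we have $|\phi_t(q\cdot u)-\psi^n_t(u)|\le\lambda^n$.
\end{lemma}
\begin{proof}
For $t=0$ this is~\eqref{eq:fading}. If $u$ begins with $u_1$ and has successor $u'$ under the letter $\sigma$, then $q\cdot u\sigma=(q\cdot u_1)\cdot u'$. Since minima and maxima are nonexpansive, the claim follows by induction on $t$ and then by taking the limit. \qed
\end{proof}

Call $u\in\Sigma^n$ \emph{critical} for $c$ if
\[
|\psi^n(u)-c|\le3\lambda^{n-1}.
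\]
Let $G_n(c)$ be the directed subgraph of the de Bruijn graph induced by the critical words. Let $\ell_n(c)$ be the largest number of vertices on a simple path of $G_n(c)$, with $\ell_n(c)=0$ for the empty graph. Self-loops count as cycles.

\begin{proposition}
\label{prop:paths}
If $G_n(c)$ is acyclic, then $N(c)\le t_n$, where $t_n=\sum_{i=1}^n(i+\ell_i(c))$.
\end{proposition}
\begin{proof}
We first show, without assuming acyclicity, that for every $n\ge0$
\begin{equation}
\label{eq:band}
\phi\le c+2\lambda^n\quad\text{on }K_{t_n}.
\end{equation}
For $n=0$ this holds because $h$ varies by at most one.

Let $n\ge1$, assume~\eqref{eq:band} for $n-1$, and take $q\in K_{t_n}$. Consider a play of $n+\ell_n(c)$ steps from $q$ in which the RTA keeps the state at time $i$ in $K_{t_n-i}$. Whatever the disturbances, all states of the play lie in $K_{t_{n-1}}$, and in particular have $h\le c$. The last $n$ letters at the times $n,\dots,n+\ell_n(c)$ form a walk with $\ell_n(c)+1$ vertices in the de Bruijn graph. By the induction hypothesis and Lemma~\ref{lem:approx}, each of these words $u$ satisfies
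\begin{equation}
\label{eq:above}
\psi^n(u)\le c+2\lambda^{n-1}+\lambda^n\le c+3\lambda^{n-1}.
\end{equation}

Suppose that $\phi(q)>c+2\lambda^n$. Since $h\le c$ along the play, the fixed point equation lets the adversary maintain $\phi>c+2\lambda^n$ for the first $n$ steps. The word $u$ so produced has $\psi^n(u)>c+\lambda^n$. Define the \emph{rank} of any such word to be the least $j$ with $\psi^n_j(u)>c+\lambda^n$. No word of our play has rank zero, because $h\le c$ implies $\psi^n_0(u)\le c+\lambda^n$. Hence, by~\eqref{eq:value}, the adversary can answer each further action with a disturbance that leads to a word of smaller rank. The $\ell_n(c)+1$ words are then distinct, and they are critical by~\eqref{eq:above}. This contradicts the definition of $\ell_n(c)$ and proves~\eqref{eq:band}.

Now let $G_n(c)$ be acyclic and suppose that $q\in K_{t_n}\setminus K$. In the same play, let the adversary maintain $\phi>c$ throughout. Every word of the walk has $\psi^n(u)>c-\lambda^n$ and satisfies~\eqref{eq:above}, so it is critical. A walk in an acyclic graph is a simple path, which gives the same contradiction. \qed
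\end{proof}

\subsection{Bounding the Horizon}
\label{sec:entropy}

Proposition~\ref{prop:paths} suggests a procedure. For $n=1,2,\dots$, simulate all words of length $n$ from $q_*$, compute $\psi^n$, and test whether $G_n(c)$ is acyclic. At the first success, return $\sum_{i\le n}(i+k^i)$. We assume that outputs can be read and compared exactly. Since $\psi^n=\psi^n_{k^n}$, stage $n$ takes a number of operations polynomial in $k^n$. Let
\[
E=\{c: G_n(c)\text{ has a cycle for every }n\ge1\}.
\]

\begin{theorem}
\label{thm:upper}
The following hold for every $(k,\lambda)$-plant, with $o(1)$ terms that depend only on $k$ and $\lambda$.
\begin{enumerate}[(a)]
\item The set $E$ is compact and has Hausdorff dimension zero. For $c\notin E$, the procedure halts and returns an upper bound on $N(c)$.
\item $\Leb\{c:N(c)>T\}\le T^{-\alpha+o(1)}$ as $T\to\infty$.
\item Outside a set of thresholds of measure $\delta$, the procedure halts after at most $\delta^{-De^D-o(1)}$ simulation steps, as $\delta\to0$.
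\end{enumerate}
\end{theorem}

The proof rests on an inequality that limits how much critical words can reveal about a random threshold. We write $H$ for Shannon entropy. We use the standard fact that $H(X_1,\dots,X_s)/s$ is nonincreasing in $s$ for a stationary process on a finite alphabet~\cite[Ch.~4]{cover}.

Let $Z_n(1)$ be the set of $c$ for which $G_n(c)$ has a cycle. For an integer $\ell>n^2$, let $Z_n(\ell)$ be the set of $c$ with $\ell_n(c)\ge\ell$. Each of these sets is a finite union of compact intervals.

\begin{lemma}
\label{lem:entropy}
There is a constant $\beta=\beta(k,\lambda)$ with the following property. Let $\ell=1$ or $\ell>n^2$, let $C$ be a random variable with finitely many values, all in $Z_n(\ell)$, and put $H_s=H(\lfloor C/\lambda^s\rfloor)$. For any integers $1\le s_0<\dots<s_m=n$,
\begin{equation}
\label{eq:entropy}
\frac{H_n+\log\ell}{n}+\sum_{j=0}^{m-1}H_{s_j}\Big(\frac1{s_j}-\frac1{s_{j+1}}\Big)\le\log k+\beta\sum_{j=0}^m\frac1{s_j}.
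\end{equation}
\end{lemma}
\begin{proof}
Attach a periodic bi-infinite word to each value $c$ of $C$. If $\ell=1$, take the word spelled by going around a cycle of $G_n(c)$. Otherwise, take the word of length $\ell+n-1$ spelled by a simple path with $\ell$ vertices, and repeat it. Let $(X_i)$ be the word attached to $C$, shifted by a uniformly random phase. Write $X^s=X_1\cdots X_s$ and $C_s=\lfloor C/\lambda^s\rfloor$. The process is stationary given $C$, and hence also given $C_s$.

In the first case every window of length $n$ is critical. In the second, a given window lies within one copy of the repeated word with probability $\ell/(\ell+n-1)\ge1-1/n$, and it is then uniform over $\ell$ distinct critical words. Since $\ell\le k^n$, in both cases
\begin{equation}
\label{eq:clock}
H(X^n\mid C_n)\ge H(X^n\mid C)\ge(1-1/n)\log\ell\ge\log\ell-\log k.
\end{equation}

Let $u\in\Sigma^n$ be critical for $c$, and let $v$ be its suffix of length $s$, where $1\le s\le n$. By Lemma~\ref{lem:approx}, both $\psi^n(u)$ and $\psi^s(v)$ are within $\lambda^s$ of $\phi(q_*\cdot u)$. Therefore $|\psi^s(v)-c|\le5\lambda^{s-1}$. So on an event of probability at least $1-1/n$, the word $X^s$ confines $C_s$ to at most $10/\lambda+2$ values. Thresholds that have a critical word lie in an interval of length $7$, so $C_s$ has at most $9\lambda^{-n}$ values in all. Conditioning on whether the event occurs gives
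\[
H(C_s\mid X^s)\le\log2+\log(10/\lambda+2)+\tfrac1n\log(9\lambda^{-n})\le\beta_0
\]
for a constant $\beta_0=\beta_0(\lambda)$. By the chain rule,
\begin{equation}
\label{eq:chain}
H(X^s\mid C_s)\le H(X^s)-H_s+\beta_0 .
\end{equation}

For $s<s'$, stationarity given $C_s$ yields
\[
H(X^{s'})\le H_s+H(X^{s'}\mid C_s)\le H_s+\frac{s'}{s}H(X^s\mid C_s).
\]
Substituting~\eqref{eq:chain} and dividing by $s'$, we obtain
\[
\frac{H(X^{s'})}{s'}+H_s\Big(\frac1s-\frac1{s'}\Big)\le\frac{H(X^s)}{s}+\frac{\beta_0}{s}.
\]
Sum this over $(s,s')=(s_j,s_{j+1})$. At one end, $H(X^{s_0})/s_0\le\log k$. At the other, \eqref{eq:clock} and~\eqref{eq:chain} give $H(X^n)\ge H_n+\log\ell-\beta_0-\log k$. This proves~\eqref{eq:entropy} with $\beta=\beta_0+\log k$. \qed
\end{proof}

\begin{lemma}
\label{lem:measure}
For every $\theta\in(0,1)$ there is $n_0=n_0(k,\lambda,\theta)$ such that, whenever $n\ge n_0$ and either $\ell=1$ or $n^2<\ell\le k^n$,
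\[
\Leb Z_n(\ell)\le\exp\big(-\kappa n\,e^{y-D-\theta}\big),\qquad\text{where } y=\frac{\log\ell}{\kappa n}\in[0,D].
\]
\end{lemma}
\begin{proof}
Put $z=e^{y-D-\theta}$, so that $e^{-D-1}<z<1$, and suppose that $\Leb Z_n(\ell)>\lambda^{zn}$. Choose one point of $Z_n(\ell)$ in every cell $[i\lambda^n,(i+1)\lambda^n)$ that meets it, and let $C$ be uniform on these points. There are at least $\lambda^{zn-n}$ points. For $s\le n$, a cell of length $\lambda^s$ contains at most $3\lambda^{s-n}$ of them. Hence
\[
H_s\ge\kappa(s-zn)-\log3 .
\]
Apply Lemma~\ref{lem:entropy} with $s_0=\lceil zn\rceil$ and $s_{j+1}=\min\{n,s_j+\lceil\sqrt n\rceil\}$. With constants depending only on $k$ and $\lambda$, we have $\sum_j1/s_j=O(n^{-1/2})$ and
\begin{align*}
\sum_{j<m}(s_j-zn)\Big(\frac1{s_j}-\frac1{s_{j+1}}\Big)&=\int_{zn}^n\frac{s-zn}{s^2}\,ds+O(n^{-1/2})\\
&=\log\frac1z-(1-z)+O(n^{-1/2}).
\end{align*}
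The first term of~\eqref{eq:entropy} is at least $\kappa(1-z+y)-O(1/n)$. Dividing~\eqref{eq:entropy} by $\kappa$ therefore gives $y+\log(1/z)\le D+O(n^{-1/2})$. The left side equals $D+\theta$, which is impossible for large $n$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
(a) The set $E=\bigcap_nZ_n(1)$ is compact. The claim about the procedure follows from Proposition~\ref{prop:paths} and $\ell_i(c)\le k^i$.

Suppose that $E$ has positive Hausdorff dimension. By Frostman's lemma~\cite[Thm.~8.8]{mattila}, there are $\zeta>0$ and a probability measure $\mu$ on $E$ with $\mu(I)=O(|I|^\zeta)$ for all intervals $I$. Take $n=2^m$. In every cell of length $\lambda^n$ that meets $E$, move the mass of $\mu$ to one point of $E$, and let $C$ have the resulting law. For $s\le n$, each value of $\lfloor C/\lambda^s\rfloor$ has probability $O(\lambda^{\zeta s})$, so $H_s\ge\zeta\kappa s-O(1)$ uniformly in $m$. Lemma~\ref{lem:entropy} with $\ell=1$ and $s_j=2^j$ gives $m\zeta\kappa/2\le\log k+O(1)$, which fails for large $m$.

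(b) Fix $\theta\in(0,1)$ and let $T$ be large. Put
\[
n_1=\lceil\alpha e^{D+1}\kappa^{-1}\log T\rceil,\qquad \ell=\lceil T/(2n_1)\rceil>n_1^2 .
\]
Lemma~\ref{lem:measure} gives $\Leb Z_{n_1}(1)\le T^{-\alpha}$. If $c\notin Z_{n_1}(1)$ and $N(c)>T$, then Proposition~\ref{prop:paths} and $n_1^2\le T/2$ show that $c\in Z_n(\ell)$ for some $n\le n_1$. Such an $n$ satisfies $k^n\ge\ell$, so $n\ge n_0$ when $T$ is large. With $y=(\log\ell)/(\kappa n)\in(0,D]$, Lemma~\ref{lem:measure} and~\eqref{eq:alpha} give
\[
\Leb Z_n(\ell)\le\ell^{-e^{y-D-\theta}/y}\le\ell^{-\alpha e^{-\theta}} .
\]
Thus $\Leb\{c:N(c)>T\}\le T^{-\alpha}+n_1\ell^{-\alpha e^{-\theta}}=T^{-\alpha e^{-\theta}+o(1)}$, and $\theta$ was arbitrary.

(c) Take $n=\lceil e^{D+\theta}\kappa^{-1}\log(1/\delta)\rceil$. For small $\delta$, Lemma~\ref{lem:measure} gives $\Leb Z_n(1)\le\delta$. For every other threshold the procedure halts by stage $n$, after at most $2nk^n=\delta^{-De^{D+\theta}-o(1)}$ simulation steps. Again $\theta$ was arbitrary. \qed
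\end{proof}

\subsection{Reward Shaping}
\label{sec:shaping}

We can now replace the number of states in the shaping theorem of~\cite{miller}. For $L\le\infty$, let $J_L(q,a)$ be the largest expected discounted $r_P$-reward over an episode of $L$ steps that starts in $q$ with action $a$.

\begin{theorem}
\label{thm:shaping}
Suppose that $N(c)\le T$, that every disturbance has probability at least $b$, and that
\[
P\ge\frac{3}{(1-\gamma)(b\gamma)^{T+1}} .
\]
\begin{enumerate}[(a)]
\item The penalty $P$ is exact at $c$. For every reward $r$, one deterministic memoryless policy is an optimal safe policy from all states of $K$.
\item Let $T+2\le L\le\infty$, and let $\hat J$ satisfy $|\hat J-J_L|<1/(1-\gamma)$ on $K\times A$. Any policy that always maximizes $\hat J(q,\cdot)$ is safe for all time from every state of $K$.
\end{enumerate}
In particular, a $(k,\lambda)$-plant has a finite exact penalty at every $c\notin E$.
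\end{theorem}
\begin{proof}
Let $L\ge T+2$. If $(q,a)$ is admissible, it can be continued safely, so $J_L(q,a)\ge0$. If it is not, then $q$ or one of its successors under $a$ lies outside $K=K_T$. By~\eqref{eq:hit}, every continuation visits $\B_c$ by time $T+1$ with probability at least $b^{T+1}$. Hence
\[
J_L(q,a)\le\frac1{1-\gamma}-P(b\gamma)^{T+1}\le-\frac2{1-\gamma}.
\]
At a state of $K$, every maximizer of $\hat J$ is therefore admissible. This proves~(b).

The same bounds show that the optimal value $\max_aJ_\infty(q,a)$ is nonnegative exactly on $K$. In a countable discounted decision process with finitely many actions and bounded rewards, a policy is optimal exactly when it almost surely chooses maximizers of $J_\infty$ at every step~\cite[Ch.~6]{puterman}. So a deterministic memoryless optimal policy exists, and by~(b) every optimal policy from a state of $K$ is safe. Since $r$ and $r_P$ agree along safe runs, the constrained and the shaped problems have the same value and the same optimal policies. This proves~(a). \qed
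\end{proof}

\section{Worst-Case Plants}
\label{sec:lower}

We now show that the exponent $\alpha$ cannot be improved. Let $d=\lfloor D\rfloor+1$, so that $k\lambda^d<1$. Let $e_0,\dots,e_{d-1}$ be the standard basis of $\reals^d$, and let $\Pi e_i=e_{(i+1)\bmod d}$. We use the deterministic linear dynamics
\begin{equation}
\label{eq:linear}
x\cdot a=\lambda\Pi x+a\,e_0,\qquad a\in\{0,\dots,k-1\},\qquad x\in Q=\Big[0,\frac{k-1}{1-\lambda}\Big]^d .
\end{equation}
For $k=2$ there are just two controllers, and $D$ takes every positive value as $\lambda$ varies.

\begin{theorem}
\label{thm:lower}
Fix $k\ge2$ and $\lambda\in(0,1)$. For every large $T$ there are a Lipschitz output $h$ that makes~\eqref{eq:linear} a $(k,\lambda)$-plant, and a set of thresholds of measure at least $T^{-\alpha-o(1)}$, at each of which the following hold.
\begin{enumerate}[(a)]
\item $N(c)>T$.
\item No penalty $P<(1-\gamma)\gamma^{-T}$ is exact. More precisely, there are a reward with values in $\{0,1\}$ and a state of $K$ from which every optimal policy for $r_P$ is unsafe.
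\end{enumerate}
\end{theorem}

\begin{proof}
We construct many long input words, each of which keeps repeating the digits of its own threshold. We then choose $h$ so that the final stretch of each word is a corridor with no safe exit.

Fix $0<y<\min\{1,D\}$ and $e^{y-D}<z<1$. The ratio $z/y$ can be made arbitrarily close to $\alpha$, so it suffices to obtain measure $\Omega(T^{-z/y})$. Since $m(z^{-1/m}-1)\to\log(1/z)$, we can fix $m$ such that $\rho=z^{-1/m}$ satisfies
\begin{equation}
\label{eq:budget}
m(\rho-1)+y<D .
\end{equation}
Put $n=\lceil(\log T)/(\kappa y)\rceil$ and $s_j=\lceil z\rho^jn\rceil$ for $0\le j\le m$, so that $s_m=n$.

\smallskip\noindent\emph{Thresholds.}
Let $M_j=\lfloor\lambda^{s_j-s_{j+1}}\rfloor$. A \emph{message} is a tuple $i=(i_0,\dots,i_{m-1})$ of integers with $0\le i_j<M_j$. Its \emph{label} is $c_i=\sum_{j<m}i_j\lambda^{s_{j+1}}$. The terms with index at least $j$ sum to at most $\lambda^{s_j}-\lambda^n$. It follows that
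\begin{equation}
\label{eq:labels}
|c_i-c_{i'}|<\lambda^{s_j}\quad\text{if $i$ and $i'$ agree in all coordinates below $j$},
\end{equation}
and that the intervals $[c_i,c_i+\lambda^n)$ are disjoint. Their total length is
\[
\lambda^n\prod_{j<m}M_j\ge2^{-m}\lambda^{s_0}=\Omega(T^{-z/y}).
\]

\smallskip\noindent\emph{Frames.}
For an integer $g\ge3$, a \emph{frame} is a word of length $f=g^2$ consisting of the header $0^g$ followed by $g-1$ blocks of the form $1v1$ with $|v|=g-2$. In a concatenation of frames, $0^g$ occurs only as a header. Hence a window of $s\ge2f$ letters determines the frame boundaries, and it contains at least $\lfloor s/f\rfloor-1$ complete frames.

Put $R_1=\lfloor e^{f\kappa(\rho-1)}\rfloor+1$ and $R_2=\lfloor e^{f\kappa y}\rfloor+1$. There are $k^{(g-1)(g-2)}$ frames. By~\eqref{eq:budget} we can fix $g$, independently of $T$, so that this number is at least $(R_1+1)^m(R_2+1)$. A frame can then encode one symbol on each of $m+1$ \emph{tracks}. Tracks $0,\dots,m-1$ carry a base-$R_1$ digit or a separator $\#$. The last track, the \emph{clock}, carries a base-$R_2$ digit or $\#$.

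\smallskip\noindent\emph{Words.}
For each message $i$ we define a concatenation of frames $Y_i$ that is infinite to the left and has a last letter. For $j<m$, track $j$ has period $p_j=\lfloor s_j/f\rfloor-1$. One period consists of $\#$ followed by $i_j$ written with $p_j-1$ digits. This fits for large $T$, because $\log R_1>f\kappa(\rho-1)$ and $\log M_j\le\kappa(\rho-1)s_j+\kappa$.

The clock reads $\#$ on an infinite initial part. On the remaining frames, the \emph{final part}, it reads a de Bruijn word of order $p=\lfloor n/f\rfloor-1$, that is, a word in which each block of $p$ digits occurs exactly once. Since $\log R_2>f\kappa y$, the final part has at least $R_2^p>T+n$ letters for large $T$.

A \emph{prefix} of $Y_i$ is the left-infinite word that ends at some position of $Y_i$. It is a \emph{corridor prefix} if its last $n$ letters lie in the final part. Each $Y_i$ has more than $T+1$ corridor prefixes. We need two properties.
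\begin{enumerate}[(i)]
\item If $Y_i$ and $Y_{i'}$ have a common window of length $s\le n$, then $|c_i-c_{i'}|\le\lambda^s$. For $s<s_0$ this is~\eqref{eq:labels} with $j=0$. For $s_j\le s\le s_{j+1}$, the window displays a full period of each of the tracks $0,\dots,j$. It thus determines $i_0,\dots,i_j$, and~\eqref{eq:labels} gives $|c_i-c_{i'}|<\lambda^{s_{j+1}}\le\lambda^s$.
\item The last $n$ letters of a corridor prefix occur at only one position of only one of the words $Y_i$. Indeed, they determine the frame boundaries, the whole message, and $p$ consecutive digits of the clock.
\end{enumerate}

\smallskip\noindent\emph{The output.}
To a left-infinite word $\omega=\cdots\omega_2\omega_1\omega_0$ associate the state
\[
x(\omega)=\sum_{t\ge0}\lambda^t\omega_t\,e_{t\bmod d}\in Q ,
\]
so that $x(\omega a)=x(\omega)\cdot a$. If the longest common suffix of $\omega$ and $\omega'$ has length $s$, then coordinate $s\bmod d$ shows that
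\begin{equation}
\label{eq:separation}
\|x(\omega)-x(\omega')\|_\infty\ge\eta\lambda^s,\qquad\text{where }\eta=1-\frac{(k-1)\lambda^d}{1-\lambda^d}>0 .
\end{equation}
Put $\Lambda=(1+1/\lambda)/\eta$ and
\[
h(x)=\inf\big\{c_i+\Lambda\|x-x(\omega)\|_\infty:\ i\text{ a message},\ \omega\text{ a prefix of }Y_i\big\}.
\]
This function is $\Lambda$-Lipschitz. Dividing it by $\Lambda(k-1)/(1-\lambda)$ gives~\eqref{eq:fading} and changes the measure of a set of thresholds by a constant factor. We may therefore argue with $h$ itself.

For every prefix $\omega$ of $Y_i$ we have $h(x(\omega))\le c_i$. Now let $\omega$ be a corridor prefix of $Y_i$, and let $a$ be any letter other than the next letter of $Y_i$. If $\omega=Y_i$, let $a$ be arbitrary. We claim that
\begin{equation}
\label{eq:wall}
h(x(\omega a))\ge c_i+\lambda^n .
\end{equation}
Take a prefix $\omega'$ of any $Y_{i'}$, and let $s$ be the length of the longest common suffix of $\omega a$ and $\omega'$. If $s>n$, then (ii) would make $a$ the next letter of $Y_i$. So $s\le n$. If $s\ge1$, then $Y_i$ and $Y_{i'}$ share a window of length $s-1$, and (i) gives $c_{i'}\ge c_i-\lambda^{s-1}$. The same inequality holds for $s=0$, since labels lie in $[0,1)$. By~\eqref{eq:separation},
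\[
c_{i'}+\Lambda\|x(\omega a)-x(\omega')\|_\infty\ge c_i-\lambda^{s-1}+(1+1/\lambda)\lambda^s=c_i+\lambda^s ,
\]
which proves~\eqref{eq:wall}.

\smallskip\noindent\emph{Horizon and penalty.}
Let $c\in[c_i,c_i+\lambda^n)$. All states along $Y_i$ are safe. By~\eqref{eq:wall}, leaving the corridor or moving past its end is unsafe. Thus no corridor state is in $K$, while the first one is in $K_T$. This proves~(a).

The initial part of $Y_i$ is periodic, so its states lie on a cycle of safe states and belong to $K$. Let $q$ be the last state along $Y_i$ that belongs to $K$, and let $a$ be the next letter. The state $q$ precedes the corridor, and $(q,a)$ is not admissible. Let $r$ be $1$ at $(q,a)$ and $0$ elsewhere. Every safe policy from $q$ earns $0$. Following $Y_i$ to its end earns a shaped reward of at least $1-P\gamma^T/(1-\gamma)>0$. This proves~(b). \qed
\end{proof}

\begin{corollary}
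\label{cor:law}
Fix $k\ge2$, $\lambda,\gamma\in(0,1)$ and $b\in(0,1]$. Take suprema over $(k,\lambda)$-plants, with disturbance probabilities at least $b$ in the second line. As $T,P\to\infty$,
\begin{align*}
\sup\ \Leb\{c:N(c)>T\}&=T^{-\alpha+o(1)},\\
\sup\ \Leb^*\{c:P\text{ is not exact at }c\}&=(\log P)^{-\alpha+o(1)},
\end{align*}
where $\Leb^*$ denotes outer measure.
\end{corollary}
\begin{proof}
The first line combines Theorems~\ref{thm:upper}(b) and~\ref{thm:lower}(a). For the upper bound in the second, apply Theorem~\ref{thm:upper}(b) to the largest $T$ allowed by the penalty condition of Theorem~\ref{thm:shaping}. For the lower bound, apply Theorem~\ref{thm:lower}(b) to the least $T$ with $(1-\gamma)\gamma^{-T}>P$. Both values of $T$ are $\Theta(\log P)$. \qed
\end{proof}

\section{Conclusion and Discussions}
\label{sec:conc}

For plants with exponentially fading memory and finitely many inputs, the finite-state theory of optimal RTA remains exact at almost every safety threshold. An episode length $T$ can stand in for the number of states, and in the worst case this fails on a set of thresholds of measure $T^{-\alpha+o(1)}$.

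These results have limits. They bound the length of the lookahead, while a direct evaluation of a $T$-step lookahead still examines $k^T$ words. The exponent $\alpha$ is very small for plants that forget slowly. Our lower bound uses an output tailored to $T$, so a particular plant may need far less than the worst case. We also make no claim that the vehicle benchmarks of~\cite{miller} satisfy~\eqref{eq:fading}.

Neither standing assumption can simply be dropped. To see that nonexpansive dynamics do not suffice, let every letter rotate the unit disc by the same irrational multiple of $\pi$, and let $h$ be the first coordinate. Then $\phi(q)=\|q\|_2$. For $c\in(0,1)$ and any $T$, some point of norm $c$ has $\phi_T<c$, and moving it slightly outward gives a state of $K_T\setminus K$. So $N(c)=\infty$ for every $c\in(0,1)$.

A continuum of disturbances is just as harmful, even when the plant forgets its initial state in three steps. Let $W=[0,2]$, and let the state hold the last disturbance $x$, the one before it $x^-$, the last action, and the output. Choosing $\UC$ sets the output to $x-1$. Choosing $\SC$ sets it to $2x^--x$ after $\UC$, and to $0$ after $\SC$. Fix $c\in(0,1)$, and start after $\UC$ with output $0$, $x^-=2$ and $x=c+\varepsilon$. By choosing $w=\min\{2,\,c+\frac32(x-c)\}$, the adversary keeps the switch to $\SC$ unsafe until $\UC$ is unsafe as well. But the switch becomes safe unless $w-c<2(x-c)$, so failure cannot be forced in fewer than $\log_2(1/\varepsilon)$ steps. Again $N(c)=\infty$ for every $c\in(0,1)$.

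It remains open whether algebraic structure shortens the horizon. In particular, for a fixed switched affine plant with finitely many inputs and a polyhedral output, does $\Leb\{c:N(c)>T\}$ decay exponentially in $T$?

\end{document}
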